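# Does Layer Splitting Avoid Vanishing Gradients? A Depth Barrier for Online Training of Contractive Nonlinear Networks and a Sharp Threshold for Model-Parallel ADMM on Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layer-splitting methods, such as the parallel deep learning ADMM (pdADMM) of Wang et al., are expected to avoid vanishing gradients because they never multiply Jacobians. We test this expectation on bias-free networks of depth $L$ with squared loss.

First, we consider nonlinear networks of arbitrary width, trained one sample at a time with exact minimization over the auxiliary variables. The activation has slopes in $[\alpha,1]$ with $\alpha>0$, and the initial spectral norms are at most $\gamma<1$. The labels are binary (for odd activations) or positive and bounded away from zero (for leaky ReLU). We prove that $T$ updates appreciably change only the last $O(\log T)$ layers. Fitting the labels takes $\exp(\Omega(\sqrt L))$ updates, and $\exp(\Omega(L/\log L))$ for leaky ReLU networks of polynomial width.

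Second, we determine the training time of pdADMM itself on a ReLU network of width one, for a range of constant, inverse-polynomial step sizes. From initial weights $L^{-\beta}$ it takes $(L!)^{2\beta/(1+2\beta)+o(1)}$ iterations, so it beats gradient descent for $\beta>1/2$ and loses for $\beta<1/2$. On the same network, capping the weights makes pdADMM polynomial in $L$, while gradient descent stays at least exponential.

## I. Introduction

The Alternating Direction Method of Multipliers (ADMM) has been proposed for deep learning for two reasons [1]–[3]. Auxiliary variables allow the layers to be updated in parallel. They also remove the chain rule from the updates, which is expected to cure vanishing gradients. The pdADMM algorithm of Wang, Chai, Cheng and Zhao [1] is motivated by both.

The second expectation has a reasonable basis. With small weights, backpropagation starts near a very flat saddle point. In the split objective the last layer can leave this point on its own [11]. It then supplies a target to the layer before it, which can do the same. A front of trained layers should therefore travel toward the input. If each layer cost polynomial time, splitting would be exponentially faster than backpropagation.

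Convergence to critical points does not determine the speed of this front, and neither does an analysis at fixed weights. In this paper we follow the front over exponentially long times. All results concern bias-free networks with squared loss. The contributions are as follows.

- **A depth barrier at every width.** We analyze the online form of splitting with exact auxiliary minimization. The activation is increasing and bi-Lipschitz, the initialization is any contractive one, and the labels agree up to a symmetry of the activation (Assumption 1). In $T\le e^{cL}$ updates, layer $l$ moves by at most $T^Ce^{-c(L-l)}$, where the constants do not depend on the widths or the number of samples. Training therefore takes superpolynomial time (Theorems 1 and 2).
- **The training time of pdADMM on chains.** For width one and the constant step sizes of Assumption 2, we prove matching upper and lower bounds. If the initial output is $e^{-\lambda L}$, the training time satisfies
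$$\frac{1+o(1)}{\log T}=\frac1{2\lambda L}+\frac1{L\log L}.$$
Gradient descent has $\log T\sim\lambda L$, so the two methods change places at initial scale $L^{-1/2}$ (Theorem 3).
- **A remedy on chains.** The slowdown is caused by the continued growth of layers that are already trained. With a cap on each weight, pdADMM needs $O(L^4)$ iterations from any fixed initial weight $\gamma\in(0,1)$. Gradient descent with the same cap and any polynomially bounded step size still needs $\gamma^{-(1-o(1))L}$ (Theorem 4).

Section II reviews earlier work, Section III states the algorithms, and Section IV presents the analysis. Section V concludes. The lemmas are proved in the Appendix.

## II. Related Work

**Layer splitting.** Auxiliary coordinates for nested models were introduced in [4], ADMM versions in [2], [3], and an online version in [9]. Convergence to critical points is studied in [1], [3], [5]–[7]. Akiyama [8] proved convergence to global minima for linearly independent inputs. That method sweeps backward and fits each auxiliary variable to the following layer only, so it differs from the algorithms studied here.

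**Predictive coding.** Predictive coding [10] minimizes an objective of the same kind. For linear networks, Innocenti et al. [11] proved that splitting makes the origin and other rank-zero saddles strict, and argued that this gives robustness to vanishing gradients. Scaling limits are studied in [12]. Exponential decay of residuals at fixed weights is described in [13], [14], and our estimate (17) is of this type. It says nothing about a layer once the weights after it have grown. Kinghorn et al. [15] observed weight growth experimentally and proposed a cap. Theorem 4 proves a guarantee for that idea.

**Training time and depth.** Shamir [16] proved that gradient descent takes exponential time on scalar linear chains; see also [17]. Du et al. [18] showed that a sequence of strict saddles can cost exponential time. Gradient flow conserves the imbalance between adjacent layers [19], [20]. Lemma 4 is the counterpart for pdADMM, where the conservation law acquires a positive source term. The proof of Theorem 2 compares radial growth with descent, as in [21].

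## III. Layer-Splitting Algorithms

### A. Background

| Notation | Description |
|---|---|
| $W_l$ | Weights of layer $l$, written $w_l$ when scalar |
| $p_l,\ z_l,\ q_l$ | Input, preactivation and output of layer $l$, with $p_1=x$ |
| $u_l$ | Dual variable |
| $r_l,\ e_l$ | Residuals $z_l-W_lp_l$ and $p_{l+1}-f(z_l)$ |
| $a^k,\ a^+,\ \Delta a$ | Value at iteration $k$, next value, and $a^+-a$ |

*Table I. Notation.*

The activation $f$ acts entrywise. We use the formulation of [1] without biases.

**Problem 1.** Minimize $\frac\mu2\|z_L-y\|^2$ subject to $z_l=W_lp_l$ and $p_{l+1}=f(z_l)$.

**Problem 2.** Minimize
$$F=\frac\mu2\|z_L-y\|^2+\frac12\sum_{l\le L}\|z_l-W_lp_l\|^2+\frac12\sum_{l<L}\|q_l-f(z_l)\|^2$$
subject to $p_{l+1}=q_l$.

We have divided the objective of [1] by its penalty parameter $\nu$, so $\mu=1/\nu$ is an arbitrary positive constant. The augmented Lagrangian is
$$\mathcal L=F+\sum_{l<L}\Big(\langle u_l,p_{l+1}-q_l\rangle+\frac\rho2\|p_{l+1}-q_l\|^2\Big).$$
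We fix $\rho>4$, which is the condition of [1] for 1-Lipschitz activations. We do not assume that $F$ is coercive. Success is always measured by the forward pass of the network, as in Problem 1.

### B. Solutions to the Subproblems

Let $v_l=u_l+\rho(p_{l+1}-q_l)$. The step sizes are $1/\tau$ and $\eta=1/\theta$.

**Algorithm 1 (pdADMM [1]).** Start from a forward pass with $u=0$. Repeat the following steps, each in parallel over $l$.

1. $p_l^+=p_l+(W_l^Tr_l-v_{l-1})/\tau$ for $l\ge2$.
2. $W_l^+=W_l+\eta(z_l-W_lp_l^+)(p_l^+)^T$.
3. For $l<L$, $z_l^+$ minimizes $\|z-W_l^+p_l^+\|^2+\|q_l-f(z)\|^2+\|z-z_l\|^2$. Also $z_L^+=(\mu y+W_L^+p_L^+)/(1+\mu)$.
4. $q_l^+=(\rho p_{l+1}^++u_l+f(z_l^+))/(\rho+1)$.
5. $u_l^+=u_l+\rho(p_{l+1}^+-q_l^+)$.

Steps 4 and 5 give $u_l=q_l-f(z_l)$ at every iteration.

When samples arrive one at a time, the auxiliary variables must be computed for each new sample. The following algorithm is the idealized form of the online methods in [9]–[11].

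**Algorithm 2 (Online splitting).** For $k=0,1,\dots$:

1. Take a sample $(x_k,y_k)$ and any global minimizer of Problem 2 over $(p,z,q)$ at the current weights.
2. In parallel, set $W_l^+=W_l+\eta_lr_lp_l^T$, where $\eta_l=\min(\eta,\|p_l\|^{-2})$ and $0<\eta\le1$.

A minimizer exists because, at fixed weights, bounded residuals imply bounded auxiliary variables. The choice of $\eta_l$ enforces the majorization condition of [1]. Our lower bounds count only weight updates and charge nothing for Step 1.

## IV. Convergence Analysis

Throughout, $L$ is sufficiently large. The constants $c,C>0$ may change from line to line. They depend only on $\mu$, $\rho$ and the constants in the relevant assumption.

### A. Nonlinear Networks of Arbitrary Width

**Assumption 1.** There are constants $\alpha,\xi_{\min}\in(0,1]$ and $\gamma\in(0,1)$ such that:

1. $f(0)=0$, and all difference quotients of $f$ lie in $[\alpha,1]$.
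2. $\|W_l^0\|_2\le\gamma$ for all $l$.
3. $\|x_k\|\le1$ and $y_k=\xi_ky$ for a fixed vector $y$ with $\|y\|\le1$. Here $\xi_{\min}\le|\xi_k|\le1$ and $f(\xi_kt)=\xi_kf(t)$ for all $t$.

The third condition covers labels $\pm1$ with any odd activation, labels in $[\xi_{\min},1]$ with leaky ReLU, and one repeated sample. The inputs, their order and the widths are arbitrary. The second condition holds with high probability for $n\times n$ matrices with independent $N(0,s^2/n)$ entries when $2s<\gamma$ and $n\gg\log L$.

Dividing the auxiliary variables by $\xi_k$ turns update $k$ into an update for the sample $(x_k/\xi_k,y)$ with $\eta_l=\min(\xi_k^2\eta,\|p_l\|^{-2})$. We use this normalization from now on. At the minimizer of iteration $k$, define
$$E_k=2F,\qquad P_l=\sum_{j<l}\big(\|r_j\|^2+\|e_j\|^2\big),\qquad D_k=\sum_l\eta_l\|p_l\|^2\|r_l\|^2 .$$

Let $\bar\gamma=(1+\gamma)/2$ and $\sigma=\bar\gamma^{L/2}$. The *front* $b_k$ is the largest $b\le L$ such that $\|W_l^i\|_2\le\bar\gamma$ for all $l\le b$ and $i\le k$. It is nonincreasing, and $b_0=L$. Put $\pi_k=\|e_{b_k-1}\|^2$.

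The first lemma shows that $\pi_k$ controls every layer that the front has not yet passed.

**Lemma 1 (Contractive Layers).** *Suppose $b=b_k\ge L/2$. Then*
$$\Delta\|W_l\|_2^2\le C\eta\pi_k\bar\gamma^{2(b-l)}+C\sigma\qquad(l\le b),\tag{1}$$
*and for $l<b$ the same bound holds for $\|\Delta W_l\|_F$. Moreover, $E_k\le C$, $\pi_k\le P_b\le C\pi_k$, and*
$$E_k\le C\sum_{l\ge b}\|r_l\|^2,\qquad E_k-P_j\le C\sum_{l\ge j}\|r_l\|^2\quad(1\le j\le L).\tag{2}$$

The second lemma bounds the decrease of the objective from below by the product of its parts on the two sides of a cut.

**Lemma 2 (Decreasing Objective).** *If $b_k\ge L/2$, then for every $j\ge b_k$,*
$$c\eta\,(P_j-C\sigma)\sum_{l\ge j}\|r_l\|^2\le D_k\le E_k.\tag{3}$$
*If also $b_{k+1}\ge L/2$, then $E_{k+1}\le E_k-D_k+C\sigma$.*

Together, the lemmas show that each layer passed by the front costs, on average, a constant fraction of the remaining objective.

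**Theorem 1 (Logarithmic Depth).** *Run Algorithm 2 under Assumption 1. For $2\le T\le e^{cL}$ we have $L-b_T\le C\log T$, and*
$$\|W_l^T-W_l^0\|_F\le T^Ce^{-c(L-l)}\qquad(1\le l\le L).$$

*Proof.* Choose $c$ so small that $T^2\sigma\le1$. Let $t\le T$ be maximal such that $b_k\ge L/2$ for all $k<t$. Put $\bar E_k=E_k+1/T$. For $k<t-1$, Lemma 2 gives
$$\bar E_{k+1}\le\bar E_k\exp(-D_k/\bar E_k+C/T).$$
Since $1/T\le\bar E_k\le C$ and $D_{t-1}\le E_{t-1}$,
$$\sum_{k<t}D_k/\bar E_k\le C\log T.\tag{4}$$
If $E_k\ge1/T$, then (2) and (3) with $j=b_k$ give $\eta\pi_k\le CD_k/\bar E_k+C\sigma$. Otherwise $\pi_k\le1/T$. Hence
$$\sum_{k<t}\eta\pi_k\le C\log T.\tag{5}$$

Define
$$U_l=\sum_{k<t:\ b_k\ge l}\eta\pi_k\bar\gamma^{2(b_k-l)}.$$
By (5), $\sum_lU_l\le C\log T$. Let $l>b_t$. At the first time the front drops below $l$, some layer $j\le l$ has norm above $\bar\gamma$. Summing (1) for layer $j$ up to that time gives
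$$\bar\gamma^2-\gamma^2\le CU_l+CT\sigma.$$
Since $T\sigma\le\sqrt\sigma$, it follows that $U_l\ge c$. Therefore $L-b_t\le C\log T$. This is at most $L/2$ when the constant in $T\le e^{cL}$ is small, so $t=T$.

For $l<b_T$, Lemma 1 and (5) bound the displacement by $C\bar\gamma^{2(b_T-l)}\log T+CT\sigma$. For $l\ge b_T$, it is at most $CT$, because $\|\Delta W_l\|_F\le\|r_l\|\le C$. Both bounds have the stated form, since $L-b_T\le C\log T$. ∎

The last layers could still compensate by amplifying a tiny signal. The next theorem rules this out for a superpolynomial time.

**Theorem 2 (Superpolynomial Training Time).** *Run Algorithm 2 under Assumption 1. After $T$ updates, the network maps every input $x$ to a vector of norm at most $\gamma^{L/2}\|x\|$ in each of the following cases:*

1. *$T\le\exp(c\sqrt L)$;*
2. *$f$ is a leaky ReLU, the hidden widths are at most $n$, and $T\le\exp(cL/\log(nL))$.*

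*Proof.* The output has norm at most $\|x\|\prod_l\|W_l\|_2$. The bounds in the proof of Theorem 1 hold at all times up to $T$, so we may assume $T\ge2$. They give
$$\prod_l\|W_l\|_2\le\prod_l\big(\gamma+T^Ce^{-c(L-l)}\big)\le\gamma^Le^{C\log^2T},$$
which proves the first case.

For the second case, let $J_l=\langle r_l,W_lp_l\rangle$. Optimality in $p_{l+1}$ gives $W_{l+1}^Tr_{l+1}=e_l$. Optimality along the ray through $z_l$ gives $\langle e_l,f(z_l)\rangle=\langle r_l,z_l\rangle$. Thus
$$J_{l+1}=J_l+\|r_l\|^2+\|e_l\|^2 .$$
By (17) in the Appendix, $|J_1|\le C\sigma$, so $|J_l-P_l|\le C\sigma$. Also
$$\Delta\|W_l\|_F^2\le2\eta_lJ_l+D_k,$$
and $\sum_{k<T}D_k\le C\log T$ by (4).

Call iteration $k$ *heavy for $l$* if $E_k\ge1/T$ and $P_l\ge E_k/2$. At any other iteration, one of the following holds:

- $P_l\le1/T$;
- $l<b_k$, so $P_l\le C\pi_k$;
- $l\ge b_k$, $E_k\ge1/T$ and $P_l<E_k/2$, so $\eta P_l\le CD_k/\bar E_k+C\sigma$ by (2) and (3).

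By (4) and (5), these iterations add at most $C\log T$ to $\|W_l\|_F^2$. Hence, with $V=n+C\log T$,
$$\|W_l^k\|_F^2\le V_l^k:=V+\sum_{i<k\text{ heavy for }l}2\eta_l^iJ_l^i .$$

At a heavy iteration, $J_l\ge E_k/4\ge\bar E_k/8$ and $J_l^2\le\|r_l\|^2\|p_l\|^2V_l$. Therefore
$$\Delta\log V_l\le 2\eta_lJ_l/V_l\le16\,\eta_l\|p_l\|^2\|r_l\|^2/\bar E_k .$$
Summing over $k$ and $l$ and using (4) gives $\prod_l(V_l^T/V)\le T^C$. Apply this to the last $C'\log T$ layers, with $C'$ a large constant, and apply Theorem 1 to the others. This gives
$$\prod_l\|W_l\|_2\le\gamma^L\exp\big(C\log T\log(nL)\big),$$
which proves the second case. ∎

### B. pdADMM on Chains

We now turn to Algorithm 1, which makes only one auxiliary sweep per weight update. A *chain* has width one, one sample $x=y=1$, and $f(t)=\max(t,\alpha t)$ with $0\le\alpha\le1$. This includes ReLU. For positive weights the output is $\hat y=\prod_lw_l$. For fixed $\epsilon\in(0,1)$, let $T_\epsilon$ be the first iteration with $|1-\hat y|\le\epsilon$.

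Chains also describe some wide networks exactly. Suppose that $W_l^0=w_l^0I$ and that the data matrices $X=Y$ have nonnegative orthonormal rows. Then the iterates are $w_lI$, $p_lX$, $z_lX$, $q_lX$ and $u_lX$, with the scalars following the chain.

**Assumption 2.** The initialization is one of the following.

- (a) $w_l^0=\gamma$, where $L^{-O(1)}\le\gamma\le\gamma_0$ for a constant $\gamma_0<1$. Put $\lambda=\log(1/\gamma)$ and $\omega=\gamma$.
- (b) $w_l^0=|g_l|$ for independent standard Gaussians $g_l$. Put $\lambda=-\mathbb E\log|g_1|>0$ and $\omega=L^{-2}$.

The step parameters are constant during training, with $\tau\ge L\log^2L$ and $\tau/(L\omega^2)\le\theta\le L^{O(1)}$.

For linear $f$, flipping the signs of hidden units identifies (b) with Xavier initialization conditioned on a positive output. In case (b), all statements hold with probability tending to one.

Write $s_l=\prod_{j<l}w_j^0$. In case (a) directly, and in case (b) by the law of large numbers and a union bound,
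$$\omega\le w_l^0\le\log L,\qquad\sum_ls_l^2\le\log L,\qquad\max_l|\log s_{l+1}+\lambda l|=o(L).\tag{6}$$
The step conditions imply $\eta\tau\le L\omega^2$ and $\eta\le\omega^2/\log^2L$.

Within one iteration, define
$$\tilde r_l=z_l-w_lp_l^+,\qquad \hat r_l=z_l-w_l^+p_l^+,\qquad G_l=\prod_{j>l}w_j .$$
Let $d_l=p_{l+1}^+-w_lp_l^+$ for $l<L$, and $d_L=\tilde r_L$. Call an iteration *regular* if $\tau\ge\rho+2w_l^2$ and $\eta(p_l^+)^2\le1/2$ for all $l$. Regular iterations satisfy the majorization conditions of [1].

The third lemma shows that pdADMM never overshoots on a chain, despite its dual updates.

**Lemma 3 (Nonnegative Residuals).** *Start from positive weights with $\hat y\le1$. As long as the iterations are regular, the weights are nondecreasing, $r_l,e_l,u_l,v_l\ge0$, and*
$$0\le\tilde r_l/2\le\hat r_l\le\tilde r_l\le d_l,\qquad z_l^+\ge z_l/3\ \ (l<L),\qquad\hat y\le G_lz_l\le1 .$$
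*From iteration $k=1$ on,*
$$1-\hat y\le C\sum_lG_ld_l.\tag{7}$$
*The same holds if Step 2 is followed by truncation at a level that is at least $\max_lw_l^0$.*

We measure the growth of layer $l$ by
$$\Phi_l^0=0,\qquad\Delta\Phi_l=\big(1-\eta(p_l^+)^2\big)\Delta(w_l^2).$$
Along regular iterations, $\Phi_l\le w_l^2-(w_l^0)^2\le2\Phi_l$. The next lemma shows that squared residuals accumulate as imbalance between neighboring layers.

**Lemma 4 (Growing Imbalance).** *Along regular iterations, for $l<L$,*
$$\Phi_{l+1}-\Phi_l=h_l+\eta(Q_l-Q_l^0).\tag{8}$$
*Here $h_l^0=0$, $\kappa_l=\tau-\rho-w_{l+1}^2$, and*
$$Q_l=\kappa_lp_{l+1}^2+\rho q_l^2+u_l^2/\rho+2u_lq_l+3z_l^2,$$
$$\Delta h_l=\eta\Big[2u_l^2+\hat r_l^2+\hat r_l\tilde r_l-\tfrac13(u_l-\hat r_l)^2+\rho(p_{l+1}^+-q_l)^2+\kappa_l(\Delta p_{l+1})^2\Big]+(\Delta w_{l+1})^2.$$
*Moreover, $\Delta h_l\ge\eta d_l^2/4$.*

The accumulated residuals stay nearly linear in $L$ for all time.

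**Lemma 5 (Bounded Variables).** *Under Assumption 2, every iteration is regular. At all times,*
$$2\Phi_l\ge\Phi_j+\sum_{j\le i<l}h_i\qquad(j\le l),\tag{9}$$
*and*
$$w_l^2\le M:=CL\log L,\qquad\eta\sum_{k\ge0}\sum_l(d_l^k)^2\le CL\log L.\tag{10}$$

A layer with a tiny input signal can move only after the later layers have acquired a factorial gain.

**Lemma 6 (Factorial Gain).** *Under Assumption 2, let $\ell=\lceil L/\log^2L\rceil$ and $\delta_0=\omega^2/L$. Let $a\in[2,L-\ell]$ be a deterministic index, and let $t$ be the first iteration with $\Phi_a^t\ge\delta_0/2$. If $ts_a^2\le\delta_0/4$, then*
$$2\log G_a^t\ge(1-o(1))(L-a)\log L-o(L).$$

These lemmas determine the exponent of the training time.

**Theorem 3 (Training Time).** *Under Assumption 2, pdADMM on a chain satisfies*
$$\log T_\epsilon=(1+o(1))\Lambda,\qquad\Lambda=\frac{2\lambda L\log L}{2\lambda+\log L}.$$
*From the same initialization, gradient descent on $\frac12(1-\hat y)^2$ with step size $\eta'\le L^{O(1)}$ has $\log T_\epsilon\ge(1-o(1))\lambda L$. If $L^{-O(1)}\le\eta'\le\omega^2/L$, it has $\log T_\epsilon=(1+o(1))\lambda L$.*

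*Proof.* Note that $\Lambda\ge cL$ and $\Lambda=2\lambda(L-\Lambda/\log L)$.

*Upper bound.* Since $\hat y\le1$ and the weights are nondecreasing, (6) and (10) give
$$G_l^2\le\min\big(s_{l+1}^{-2},M^{L-l}\big)\le e^{(1+o(1))\Lambda}$$
for all layers and all times. By (7), (10) and the Cauchy–Schwarz inequality,
$$\sum_{k\ge1}(1-\hat y^k)^2\le C\theta L^2\log L\cdot e^{(1+o(1))\Lambda}.$$
Each term before $T_\epsilon$ exceeds $\epsilon^2$, so $T_\epsilon\le e^{(1+o(1))\Lambda}$.

*Lower bound.* Fix $\zeta\in(0,1/2)$, and put
$$a=L-\lfloor(1-\zeta)\Lambda/\log L\rfloor,\qquad T=\lfloor e^{(1-2\zeta)\Lambda}\rfloor .$$
Then $2\le a\le L-\ell$ and $2\lambda a\ge\Lambda$. By (6), both $s_a^2$ and $s_{a+1}^2$ are at most $e^{-\Lambda+o(L)}$.

We claim that $\Phi_a^T<\delta_0$. This is clear unless $\Phi_a$ first reaches $\delta_0/2$ at some $t\le T$. In that case Lemma 6 applies, so $(G_a^k)^2\ge e^{(1-\zeta-o(1))\Lambda}$ for all $k\ge t$. At each iteration $k\ge t-1$, Lemma 3 gives
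$$\Delta\Phi_a=\eta\hat r_a(2z_a-\tilde r_a-\hat r_a)\le2z_a^2\le18(z_a^+)^2\le18(G_a^+)^{-2}.$$
Up to time $T$, these increments sum to at most $e^{-(\zeta-o(1))\Lambda}<\delta_0/2$. This proves the claim.

By (9), we now have $w_j^2\le(w_j^0)^2(1+4/L)$ for $j\le a$ at time $T$. Therefore
$$(\hat y^T)^2\le e^4s_{a+1}^2M^{L-a}\le e^{-(\zeta-o(1))\Lambda}.$$
Since $\hat y$ is nondecreasing, $T_\epsilon>T$. Finally, let $\zeta\to0$.

*Gradient descent.* While $\hat y\le1$, the weights are nondecreasing and
$$\hat y^+=\hat y\prod_l\big(1+\eta'\hat y(1-\hat y)/w_l^2\big).$$
Hence $1/\hat y^+\ge1/\hat y-\eta'L/\omega^2$, which gives the lower bound. If $\eta'\le\omega^2/L$, then $\hat y^+\le\hat ye^{1-\hat y}\le1$. Some weight is therefore always at most one, so $1/\hat y$ drops by at least $\eta'\epsilon/2$ per step until $T_\epsilon$. This gives the upper bound. ∎

| Initialization | Gradient descent | pdADMM |
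|---|---|---|
| Fixed $\gamma$, or case (b) | $\lambda L$ | $2\lambda L$ |
| $\gamma=L^{-\beta}$ with $\beta>0$ | $\beta L\log L$ | $\frac{2\beta}{1+2\beta}L\log L$ |

*Table II. Leading term of $\log T_\epsilon$ on chains. The methods change places at $\beta=1/2$.*

The lower bound is driven by the large gain $G_a$. Limiting this gain needs no additional communication between layers, and it removes the exponential cost.

**Theorem 4 (Polynomial Time with a Cap).** *Fix $B\ge1$ and put $\bar w=B^{1/L}$. On a chain with $w_l^0=\gamma\in(0,1)$, replace Step 2 of Algorithm 1 by*
$$w_l^+=\min(\bar w,\ w_l+\eta\tilde r_lp_l^+).$$
*Take $\tau=\rho+2B^2$ and $\theta=2B^2(1+\sqrt{2\mu L})^2$. Then $T_\epsilon\le CL^4/(\gamma\epsilon)^2$, where $C$ depends only on $\mu,\rho,B$. For $\gamma$ as in Assumption 2(a), the lower bound for gradient descent in Theorem 3 remains valid with this cap.*

*Proof.* We use (11)–(16) from the Appendix. By (11), $\sum_ld_l^2\le2\mu$. Since $p_{l+1}^+=w_lp_l^++d_l$, we have $|p_l^+|\le B(1+\sqrt{2\mu L})$. By induction, all iterations are regular.

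Consider an iteration $k\ge1$ with $\hat y^+<1$. Some layer has $w_l^+<\bar w$; let $b$ be the last one. Put $\chi_l=w_l^+\tilde r_l-\tilde r_{l-1}$ for $l\ge2$. By (11), (13), (14) and $\tilde r_l-\hat r_l=p_l^+\Delta w_l$,
$$\sum_l\chi_l^2\le C\varepsilon_k^2,\qquad d_l\le2\tilde r_l+C\varepsilon_k,$$
where $\varepsilon_k$ is the step length defined in (12).

For $l>b$ we have $\tilde r_l\le\tilde r_{l-1}+|\chi_l|$. For $l\le b$ we have $\tilde r_{l-1}\le\bar w\tilde r_l+|\chi_l|$. Hence every $\tilde r_l$ is at most $C(\tilde r_b+\sqrt L\varepsilon_k)$, and (7) gives
$$(1-\hat y)^2\le CL^2\tilde r_b^2+CL^3\varepsilon_k^2 .$$

Layer $b$ is not truncated, so (15) or (16) applies to it. The total increase of all weights is at most $BL$. Therefore $\sum_k\tilde r_b^2\le C(\theta L/\gamma+\gamma^{-2})$, and
$$\sum_k(1-\hat y^k)^2\le CL^4/\gamma^2,$$
where both sums run over the iterations considered. This bounds $T_\epsilon$.

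For gradient descent, truncation only decreases $\hat y^+$ and keeps all weights at least $\gamma$. The earlier argument is therefore unchanged. ∎

## V. Conclusion

Removing the chain rule from the updates does not by itself remove vanishing gradients. Under Assumption 1, online splitting with exact auxiliary minimization trains only logarithmically many layers, whatever the width. On chains under Assumption 2(a), pdADMM overtakes gradient descent at initial scale $L^{-1/2}$. With a weight cap and the step sizes of Theorem 4, it is exponentially faster even at a fixed initial scale.

Theorems 1 and 2 do not cover plain ReLU, general multi-class labels, batch updates or the single sweep of Algorithm 1. Theorems 3 and 4 cover ReLU and the single sweep, but only for chains and their diagonal copies. Extending either pair to the remaining cases, or to networks with biases, is open.

## Appendix

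### Preliminary Results

These results concern Algorithm 1 on a chain with $0<\hat y^0\le1$. They hold along regular iterations, with or without truncation.

**Descent.** We repeat the argument of [1, Lemma 1], which needs no coercivity. Per layer, Steps 1–4 decrease $\mathcal L$ by at least
$$\tfrac\tau2(\Delta p_l)^2,\qquad\tfrac\theta2(\Delta w_l)^2,\qquad\tfrac12(\Delta z_l)^2,\qquad\tfrac{\rho+1}2(\Delta q_l)^2,$$
respectively. Step 5 increases it by $(\Delta u_l)^2/\rho\le2((\Delta q_l)^2+(\Delta z_l)^2)/\rho$. Since $\rho>4$, each iteration decreases $\mathcal L$.

Whenever $u_l=q_l-f(z_l)$, and in particular after Steps 1 and 2,
$$2\mathcal L=\mu(1-z_L)^2+\sum r_l^2+\sum e_l^2+(\rho-1)\sum(p_{l+1}-q_l)^2\ge0 .$$
As $2\mathcal L^0\le\mu$, we obtain
$$\sum\tilde r_l^2+\sum\big(p_{l+1}^+-f(z_l)\big)^2\le\mu,\qquad\tau(\Delta p_l)^2\le\mu,\qquad\theta(\Delta w_l)^2\le\mu,\tag{11}$$
$$\sum_k\varepsilon_k^2\le C,\qquad\varepsilon_k^2:=\sum_l\big[\tau(\Delta p_l)^2+\theta(\Delta w_l)^2+(\Delta z_l)^2+(\Delta q_l)^2\big].\tag{12}$$
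At the current iteration, the first two bounds in (11) use only the condition on $\tau$.

**Identities.** For $l<L$, put $\tilde v_l=u_l+\rho(p_{l+1}^+-q_l)$. Step 1 gives
$$w_{l+1}\tilde r_{l+1}=\tilde v_l+\kappa_l\Delta p_{l+1}.\tag{13}$$
The proof of Lemma 3 below shows that $z_l>0$ and gives the first of the following identities. The others follow from Step 5 and $u_l=q_l-z_l$:
$$u_l=\hat r_l+3\Delta z_l,\qquad p_{l+1}^+-q_l=\Delta q_l+\Delta u_l/\rho,\qquad\Delta u_l=\Delta q_l-\Delta z_l.\tag{14}$$

**Residuals force growth.** Suppose that layer $l\ge2$ is not truncated. Since
$$\tilde v_{l-1}=\rho p_l^+-(\rho-1)q_{l-1}-z_{l-1}\le\rho p_l^+,$$
identity (13) gives $\tilde r_l\le(\rho p_l^++\tau|\Delta p_l|)/w_l$. Multiplying by $\eta\tilde r_l$ and applying Young's inequality yields
$$\eta\tilde r_l^2\le2\rho\,\Delta w_l/w_l+\eta\tau^2(\Delta p_l)^2/w_l^2.\tag{15}$$
For an untruncated first layer, $p_1=1$ and (11) give
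$$\eta\tilde r_1^2\le\sqrt\mu\,\Delta w_1.\tag{16}$$

### Proof of Lemma 1

Setting all auxiliary variables to zero shows that $E_k\le C$. Optimality in $p_l$ and $z_L$ gives $W_l^Tr_l=e_{l-1}$ and $r_L=\mu(y-z_L)$.

For $l<L$, perturb one coordinate of $z_l$ by $t$, and let $r,e$ be the corresponding residual coordinates. Then $F$ changes by $t(r-a_te)+O(t^2)$ for some $a_t\in[\alpha,1]$. Taking $t$ with the sign of $e$, and then with the sign of $-r$, gives $\alpha|e|\le|r|\le|e|$. This proves the second part of (2).

For $2\le l\le b$, it follows that $\|r_{l-1}\|\le\|e_{l-1}\|\le\bar\gamma\|r_l\|$. Hence
$$\|r_l\|\le\|e_l\|\le\bar\gamma^{\,b-1-l}\sqrt{\pi_k}\qquad(l<b).\tag{17}$$
In particular, $\pi_k\le P_b\le C\pi_k\le C\|r_b\|^2$. This gives the first part of (2).

For $l<b$ we have $\|p_{l+1}\|\le\bar\gamma\|p_l\|+2\|e_l\|$, so
$$\|p_l\|\le C\bar\gamma^{\,l}+C\bar\gamma^{\,b-l}\sqrt{\pi_k}\qquad(l\le b).\tag{18}$$
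For $l<b$, insert (17) and (18) into $\|\Delta W_l\|_F\le\eta\|r_l\|\|p_l\|$, and use $\bar\gamma^b\le\sigma$. This gives the claimed bound on $\|\Delta W_l\|_F$. It implies (1), because $\|W_l\|_2$ and $\|\Delta W_l\|_F$ are bounded.

For $l=b$, expand $(W_b^+)^TW_b^+$ and use $W_b^Tr_b=e_{b-1}$. Then
$$\Delta\|W_b\|_2^2\le2\eta\|e_{b-1}\|\|p_b\|+\eta^2\|r_b\|^2\|p_b\|^2\le C\eta\pi_k+C\sigma.\qquad∎$$

### Proof of Lemma 2

Let $a=\lceil L/4\rceil$ and $l\ge b_k$. Compare the minimizer with the following configuration. Use the forward pass up to $z_{a-1}$, set $p_a,z_a,\dots,z_{l-1}$ to zero, and keep all variables from $p_l$ on. The cost of its first $l-1$ layers is at most $C\sigma+\|p_l\|^2$, and the remaining cost is unchanged. By optimality,
$$\|p_l\|^2\ge P_l-C\sigma .$$
Since $\eta P_j\le C$, for $l\ge j\ge b_k$ we obtain
$$\eta_l\|p_l\|^2=\min\big(1,\xi_k^2\eta\|p_l\|^2\big)\ge c\eta(P_j-C\sigma).$$
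This proves the lower bound in (3). The upper bound follows from $\eta_l\|p_l\|^2\le1$.

With the auxiliary variables fixed, the weight update multiplies $r_l$ by $1-\eta_l\|p_l\|^2\in[0,1]$. It therefore decreases $2F$ by at least $D_k$.

Now replace the variables before $p_a$ by the forward pass of the next input under the new weights. The normalized label is unchanged. By (18) and $b_{k+1}\ge L/2$, the added cost is at most $(\|p_a\|+C\bar\gamma^a)^2\le C\sigma$. The next minimizer is no worse than this configuration. ∎

### Proof of Lemma 3

We show that the conditions $w_l>0$, $r_l,u_l,v_l\ge0$ and $z_L\le1$ are preserved. They hold initially. They imply
$$e_l=\big(v_l+(\rho-1)u_l\big)/\rho\ge0,$$
and hence $p_{l+1}\ge z_l\ge w_lp_l>0$. This gives $\hat y\le G_lz_l\le z_L\le1$.

After Step 1 we have $\tilde r_1=r_1$ and, for $l\ge2$,
$$\tilde r_l=(1-w_l^2/\tau)r_l+w_lv_{l-1}/\tau\ge r_l/2 .$$
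Moreover,
$$p_{l+1}^+\ge p_{l+1}-v_l/\rho=z_l+(1-1/\rho)u_l .$$
Thus $d_l\ge\tilde r_l$ and $w_l^+\ge w_l$. With or without truncation,
$$\tilde r_l\ge\hat r_l\ge\big(1-\eta(p_l^+)^2\big)\tilde r_l\ge\tilde r_l/2 .$$

For $l<L$, the three targets in Step 3 are positive, so the minimizer is their mean. Hence $z_l^+\ge z_l/3$ and $\Delta z_l=(u_l-\hat r_l)/3$. It follows that
$$r_l^+=(2\hat r_l+u_l)/3\ge0,\qquad e_l^+\ge(2/3-1/\rho)u_l .$$
Steps 4 and 5 then give
$$u_l^+=\frac{\rho e_l^++u_l}{\rho+1}\ge\frac{2\rho}{3(\rho+1)}u_l\ge\frac{u_l}2,\qquad v_l^+=2u_l^+-u_l\ge0 .$$
For the last layer, $w_L^+p_L^+\le z_L\le1$, so $w_L^+p_L^+\le z_L^+\le1$. This completes the induction.

Finally, unrolling the definition of $d_l$ gives $z_L=\hat y+\sum_lG_ld_l$. For $k\ge1$ we have $1-z_L=r_L/\mu\le2d_L/\mu$. This proves (7). ∎

### Proof of Lemma 4

Write $p=p_{l+1}$ and $w=w_{l+1}$, and drop the index $l$ from the other variables. By (13),
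$$\Delta(w^2)=2\eta p^+(\tilde v+\kappa\Delta p)+(\Delta w)^2 .$$
Since $\Delta\kappa=-\Delta(w^2)$,
$$2\kappa p^+\Delta p=\Delta(\kappa p^2)+(p^+)^2\Delta(w^2)+\kappa(\Delta p)^2 .$$
Therefore
$$\Delta\Phi_{l+1}=\eta\big[2\tilde vp^++\Delta(\kappa p^2)+\kappa(\Delta p)^2\big]+(\Delta w)^2 .$$
For layer $l$, the relation $\hat r=(1-\eta(p_l^+)^2)\tilde r$ gives
$$\Delta\Phi_l=\eta\hat rp_l^+(w_l+w_l^+)=\eta\hat r(2z-\tilde r-\hat r).$$

By Step 5, $\tilde v=u^++\rho\Delta q$ and $p^+=q^++\Delta u/\rho$. Multiplying these gives
$$2\tilde vp^+=2u^+q^++\Delta(\rho q^2+u^2/\rho)+\rho(p^+-q)^2 .$$
From $\hat r=u-3\Delta z$ and $z=q-u$,
$$2u^+q^+-2\hat rz=\Delta(2uq+3z^2)+2u^2-\tfrac13(u-\hat r)^2 .$$
Combining the last four displays and summing over iterations gives (8).

By Lemma 3, $(u-\hat r)^2\le u^2+\hat r^2$ and $\hat r\ge\tilde r/2$. Hence
$$\Delta h_l\ge\eta\big[u^2+\tilde r^2/2+(p^+-q)^2\big].$$
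Since $d_l=u+\tilde r+(p^+-q)$, the Cauchy–Schwarz inequality gives $\Delta h_l\ge\eta d_l^2/4$. ∎

### Proof of Lemma 5

We prove by induction that $w_l^2\le\tau/8$ and $\eta p_l^2\le1/8$. This holds initially by (6). Suppose it holds through time $k$. By (11), iteration $k$ is regular, $\Delta w_l\le\omega$, and $\kappa_l^{k+1}\ge\tau/2$. All quantities below are evaluated at time $k+1$, and sums over iterations run up to $k$.

*Monotonicity in depth.* By Lemma 3, $p_{l+1},q_l,z_l\ge s_{l+1}$, which is their initial value. Also $u_l\ge0=u_l^0$. Hence
$$Q_l-Q_l^0\ge(\kappa_l-\kappa_l^0)s_{l+1}^2\ge-2\Phi_{l+1}s_{l+1}^2 .$$
By (8), $(1+2\eta s_{l+1}^2)\Phi_{l+1}\ge\Phi_l+h_l$. The product of these factors over $l$ is at most $e^{2\eta\log L}\le2$. This proves (9).

*Auxiliary variables.* Let $b$ be the first layer with $\Phi_b\ge8$, or $L+1$ if there is none. By (9), $w_l\ge2$ for $l\ge b$. Since $\hat y\le1$, we have $b\ge2$, that is, $\Phi_1<8$. Lemma 3 also gives $p_l\le2^{-(L-l+1)}$ for $l\ge b$.

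Since $0\le u_l\le q_l\le\frac43p_{l+1}$ and $z_l\le p_{l+1}$,
$$\tfrac\tau2p_{l+1}^2\le Q_l\le2\tau p_{l+1}^2 .$$
Summing (8) over $l<b-1$ bounds the variables $p_2,\dots,p_{b-1}$. Altogether,
$$\eta\tau\sum_lp_l^2\le16+6\eta\tau\log L.\tag{19}$$
In particular, $\eta p_l^2\le16/\tau+6\eta\log L\le1/8$.

*Weights.* Since $\Delta w_l\le w_l$, we have $\Delta w_l/w_l\le2\Delta\log w_l$. Sum (15) and (16) over layers and iterations. Using (12), $w_l/w_l^0\le L^{O(1)}$, $w_1\le\log L+4$ and $\eta\tau/\omega^2\le L$, we obtain
$$\eta\sum_{i\le k}\sum_l(\tilde r_l^i)^2\le CL\log L .$$
By (14) and Lemma 4, iteration $i$ increases $\sum_lh_l$ by at most $C\eta(\sum_l\tilde r_l^2+\varepsilon_i^2)$. Hence $\sum_lh_l\le CL\log L$. Together with $\Delta h_l\ge\eta d_l^2/4$ and $d_L=\tilde r_L$, this gives the second bound in (10).

Finally, (8) and (19) give
$$\Phi_l\le8+\sum_jh_j+2\eta\tau\sum_jp_j^2\le CL\log L .$$
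Thus $w_l^2\le CL\log L\le\tau/8$, which closes the induction. ∎

### Proof of Lemma 6

For constants $\delta,K>0$, call layer $l$ *good* if
$$(w_l^0)^2\le K\qquad\text{and}\qquad\sum_{j<l}\ \prod_{j<i<l}\big((w_i^0)^2+\delta\big)\le K .$$
In case (a), every layer is good with $\delta=(1-\gamma_0^2)/2$ and $K=1/\delta$.

In case (b), choose $\delta$ with $\mathbb E\log(g_1^2+\delta)<0$, and extend $(g_i)$ to a two-sided sequence. The corresponding infinite sums are almost surely finite and form a stationary ergodic sequence. For large $K$, the ergodic theorem shows that at least half of the layers in $(a,a+\ell)$ are good, with probability tending to one.

Fix a good layer $l$ in this interval. Let $t'$ be the smaller of $t$ and the first time at which $\Phi_l\ge\delta/4$. By (9),
$$\Phi_l^{t'}\ge\delta_0/4\ge ts_a^2 .$$
For $k<t'$, inequality (9) also gives $w_j^2\le(w_j^0)^2+\delta$ for $j\le l$, and $\prod_{j<a}w_j\le s_a(1+2/L)^{L/2}\le3s_a$. Unrolling the definition of $d_j$,
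$$p_l^+=\prod_{j<l}w_j+\sum_{j<l}d_j\prod_{j<i<l}w_i .$$
Since $l$ is good, $(p_l^+)^2\le Cs_a^2+C\sum_{j<l}d_j^2$. Summing over $k<t'$ and using Lemma 4 and (9),
$$\eta\sum_{k<t'}(p_l^+)^2\le Cts_a^2+C\sum_{j<l}h_j^{t'}\le C\Phi_l^{t'} .$$
During these iterations $w_l+w_l^+\le C$ and $\tilde r_l\le d_l$. The Cauchy–Schwarz inequality gives
$$\Phi_l^{t'}\le C\eta\sum_{k<t'}d_lp_l^+\le C\sqrt{h_l^{t'}\Phi_l^{t'}} .$$
Consequently, $h_l^t\ge c\Phi_l^{t'}\ge c\min(1,\Phi_l^t)$.

At time $t$, put $H_l=\Phi_a+\sum_{a\le i<l}h_i$. This sequence is nondecreasing in $l$, and $\Phi_l\ge H_l/2$ by (9). At each good layer,
$$H_{l+1}\ge H_l+c\min(1,H_l).$$
Since $H_a\ge\delta_0/2\ge L^{-O(1)}$, the sequence reaches one after $O(\log L)$ good layers and then grows linearly. Thus $H_{a+\ell}\ge c\ell$.

It follows that $w_j^2\ge c\ell$ for $j\ge a+\ell$. The other weights are at least $\omega$. Therefore
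$$2\log G_a^t\ge(L-a)\log(c\ell)-O(\ell\log L)=(1-o(1))(L-a)\log L-o(L).\qquad∎$$
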